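# Logical Differencing in Small and Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Li and Xu (2023) identify the index coefficient of a monotone, nonseparable network formation model by *logical differencing*, and estimate it from a dense network. This paper asks how much of a network is really needed. We keep their identifying assumptions, and take bounded characteristics with pairwise covariates such as absolute or squared differences. First, no fixed number of agents is enough: for every $K$, there are two models whose homophily coefficients have opposite signs and whose $K$-agent subnetworks have exactly the same distribution. Second, density is unnecessary: when link probabilities are scaled by a common factor, an estimator consistent at every model exists if and only if the average degree is at least $n^{-o(1)}$. In that range, a sparse network also separates any two monotone models that a dense network separates. Convergence is necessarily slow: with two or more squared-difference covariates and bounded average degree, no polynomial rate holds uniformly over a smooth class of models.

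## 1 Introduction

This paper studies how many agents, and how many links per agent, are needed to learn the homophily coefficient in a network formation model with nonseparable fixed effects. The model is that of Gao, Li and Xu (2023, henceforth GLX):

$$
\mathbb E[D_{ij}\mid X_i,X_j,A_i,A_j]=\phi\big(w(X_i,X_j)'\beta_0,\,A_i,\,A_j\big). \tag{1}
$$

Here $D_{ij}$ indicates a link, $X_i$ is observed, $A_i$ is not, and $\phi$ is an unknown increasing function. The model covers links formed by bilateral consent under nontransferable utilities (NTU).

GLX observe that the fixed effects cannot explain why $i$ is more popular than $j$ in one group but less popular in another. Every such reversal therefore restricts $\beta_0$. The argument is phrased in terms of four agents, but the popularity of an agent is an average over infinitely many others, and GLX estimate it agent by agent in a dense network. In a panel with a monotone link, two periods suffice (Manski, 1987). It is natural to ask whether some fixed number of agents would suffice here, and whether agents need many links.

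We answer both questions. The negative answers require bounded characteristics and one covariate of a simple form, such as an absolute or squared difference (Assumption 6).

Our first result is that *no fixed number of agents suffices*. For every $K$, two models satisfying the identifying assumptions of GLX can have opposite homophily coefficients and the same distribution of $K$-agent subnetworks (Theorem 1). Hence no system of moment equalities or inequalities on subnetworks of a fixed size signs the coefficient throughout the model. Neither does an unlimited sample of classrooms of bounded size.

To illustrate the key idea, take $w(x,\tilde x)=x\tilde x$ and a sign $\sigma=\pm1$. Give each agent two unobserved traits $Z_1=\xi_1-\sigma X$ and $Z_2=\xi_2+X$, where $\xi_1,\xi_2$ are independent symmetric noises. Marking the partner by a tilde,

$$
2\sigma X\tilde X+Z_1\tilde Z_2+Z_2\tilde Z_1
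=(X\tilde\xi_1+\xi_1\tilde X)+(\xi_1\tilde\xi_2+\xi_2\tilde\xi_1)-\sigma(\xi_2\tilde X+X\tilde\xi_2). \tag{2}
$$

On the left, $\sigma$ is the sign of the coefficient. On the right, it is a twist in the closed chain $X,\xi_1,\xi_2,X$. In any moment that omits one of the three brackets, the twist can be undone by changing the signs of the noises. A longer chain hides it from larger subnetworks. We then encode all the traits in one scalar $A_i$ that enters monotonically and has the same support at every value of $X_i$.

Our second result is that *agents do not need many links*. Scale the probabilities in (1) so that the average degree in a network of $n$ agents is of order $\nu_n$. An estimator consistent at every model exists if and only if $\nu_n\ge n^{-o(1)}$ (Theorems 3 and 4). Equivalently, the largest degree in the network must diverge. Any constant average degree qualifies, although no individual's popularity can then be estimated consistently. In the same range, sparsity causes no loss of identification (Theorem 2). With squared differences and bounded average degree, it does rule out uniform polynomial rates (Theorem 5).

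This paper belongs to the literature on dyadic network formation with fixed effects. Graham (2017) eliminates additive effects with tetrads under logistic shocks. Under NTU, Li, Shi and Zheng (2026) estimate a parametric model with bounded fixed effects. The closest work is Chen and Wu (2026). For the logistic NTU model, they show that five agents are sufficient, and typically necessary, for a moment restriction free of fixed effects. Their estimator allows average degrees well below one, provided they are of larger order than $n^{-1/4}$. We show that neither conclusion survives in model (1), while bounded average degree remains feasible. Gao (2020) and Zeleneev (2026) give other identification results for large networks with nonparametric components.

The paper also draws on work outside econometrics. Bickel, Chen and Levina (2011) estimate tree moments at bounded average degree. They show that these moments identify a graphon whose eigenvalues are simple and whose eigenfunctions are not orthogonal to the constants. Lemma 3 is a version of their variance calculation. Theorem 2 allows covariates and replaces their spectral condition by monotonicity, in the spirit of sorting by degree (Chan and Airoldi, 2014).

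Polynomial approximation and moment matching are standard tools for nonsmooth functionals (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). The idea of a locally invisible twist is borrowed from Cai, Fürer and Immerman (1992). It is well known that finitely many subgraph densities need not determine a graphon (Lovász and Szegedy, 2011). The difficulty in Theorem 1 is to move $\beta_0$ itself while keeping every assumption that identifies it.

Section 2 sets out the model, Section 3 gives the results, and Section 4 concludes. The Appendix contains the proofs.

## 2 A Nonseparable Model with Variable Sparsity

We observe $(X_i)_{i\le n}$ and an undirected network $(D_{ij})_{i<j\le n}$ with

$$
\mathbb P\big(D_{ij}=1\mid (X_k,A_k)_{k\le n}\big)=\pi_n\phi_{ij},\qquad
\phi_{ij}:=\phi\big(w(X_i,X_j)'\beta_0,A_i,A_j\big), \tag{3}
$$

where:

- $X_i\in\mathbb R^{d_x}$ has distribution $P_X$ and support $\mathcal X$, and $A_i\in\mathbb R$ is unobserved.
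- $w:\mathcal X\times\mathcal X\to\mathbb R^d$ is known, symmetric and continuous.
- $\beta_0$ lies in the unit sphere $\mathbb S^{d-1}$.
- $\phi:\mathbb R^3\to[0,1]$ is unknown, measurable, and symmetric in its last two arguments.
- $\pi_n\in(0,1]$ can be read as the probability that two agents meet. We write $\nu_n:=n\pi_n$.

GLX study $\pi_n=1$. We hold $w$ and $P_X$ fixed and call $(\beta_0,\phi,P_{A|X})$ a *structure*.

**Assumption 1** (Monotonicity). *$\phi$ is nondecreasing in each argument.*

**Assumption 2** (Random Sampling). *The pairs $(X_i,A_i)$ are i.i.d., and the links are independent given these pairs.*

**Assumption 3** (Strictness and Continuity). *$\phi$ is continuous, and strictly increasing in its first argument.*

**Assumption 4** (Directional Variation). *For some $\overline x,\underline x\in\mathcal X$, the origin is an interior point of the support of $w(\overline x,X_i)-w(\underline x,X_i)$.*

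**Assumption 5** (Common Support). *The support of $P_{A|X=x}$ is the same for all $x\in\mathcal X$.*

These are the conditions of Theorem 1 in GLX, with the conditional independence of links made explicit. Assumption 4 concerns only $w$ and $P_X$. We call a structure *admissible* if it satisfies the other four. The smoothness condition that GLX impose for estimation is not needed.

*Remark 1* (Bilateral Consent). Every structure is an NTU model in the general sense of GLX: let $i$ accept $j$ when $\sqrt{\phi_{ij}}\ge\epsilon_{ij}$, with independent uniform shocks. Our negative results concern this general model. They need not hold in submodels with linear utilities.

## 3 Identification and Estimation

### 3.1 Non-Identification from Subnetworks of Fixed Size

Call two structures *$K$-equivalent* if $\big((X_i)_{i\le K},(D_{ij})_{i<j\le K}\big)$ has the same distribution under both, for every value of $\pi_n$.

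**Assumption 6** (A Simple Covariate). *$\mathcal X$ is compact, and there is a nonzero $v\in\mathbb R^d$ for which one of the following holds:*

*(a) $w(x,\tilde x)'v=\omega(x_1,\tilde x_1)$, where $x_1\in[0,1]$ and $\omega$ is symmetric and Lipschitz on $[0,1]^2$;*

*(b) $w(x,\tilde x)'v=f(x)'\Lambda f(\tilde x)$, where $f:\mathcal X\to\mathbb R^\ell$ is bounded and measurable and $\Lambda$ is symmetric.*

Let $\mathcal X=[0,1]^d$. The leading specification of GLX, $w_h=|x_h-\tilde x_h|$, satisfies (a) when $v$ is a multiple of the first coordinate vector. The specification $w_h=(x_h-\tilde x_h)^2$ satisfies (b) for every $v$. Both satisfy Assumption 4, since $w(\mathbf 1,x)-w(\mathbf 0,x)=\mathbf 1-2x$.

We first lengthen the chain in (2). Fix $K\ge2$ and an integer $L\ge\binom K2$ with $L\equiv2\pmod 4$. Let $V$ be a real vector space with a symmetric bilinear form $\langle\cdot,\cdot\rangle$, not necessarily positive. For $z,\tilde z\in V^L$, define

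$$
q(z,\tilde z):=\sum_{l=1}^{L-1}\big(\langle z_l,\tilde z_{l+1}\rangle+\langle z_{l+1},\tilde z_l\rangle\big).
$$

For $\sigma=\pm1$, define $\chi^\sigma\in\{\pm1\}^L$ by $\chi^\sigma_1=-\sigma$, $\chi^\sigma_2=1$ and $\chi^\sigma_{l+2}=-\chi^\sigma_l$. For $y\in V$, write $\chi^\sigma y:=(\chi^\sigma_ly)_{l\le L}$.

**Lemma 1** (Twisted Chain). *Fix $y_1,\dots,y_K\in V$ and constants $c_{ij}$. Let $\xi_{il}$, for $i\le K$ and $l\le L$, be independent, finitely supported random elements of $V$, each distributed as its negative. Then, for every set $H$ of dyads among $K$ agents,*

$$
\mathbb E\prod_{ij\in H}\Big(c_{ij}+2\sigma\langle y_i,y_j\rangle+q(\xi_i+\chi^\sigma y_i,\ \xi_j+\chi^\sigma y_j)\Big)
$$

*does not depend on $\sigma$.*

The traits $\xi_i+\chi^\sigma y_i$ are not yet admissible. They are multidimensional, they enter non-monotonically, and their support moves with $y_i$. However, a $K$-agent subnetwork sees only their low-order moments, so we may replace their distribution by another with the same moments.

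**Lemma 2** (Moment Matching). *Let $U$ be uniform on $\Gamma=\{-K,\dots,K\}^N$, and let $\kappa\in(0,1)$. There is $\eta\in(0,1/2)$, and for each $g^*\in\mathbb R^N$ there is $\bar p(g^*)>0$, with the following property. Suppose that $\|g_k-k\|_\infty\le\eta$ for all $k\in\Gamma$, that $\|s\|_\infty\le\eta$, and that $0\le p^*\le\bar p(g^*)$. Then there are weights $p_k$, continuous in $((g_k),s)$, such that $\big||\Gamma|p_k-1\big|\le\kappa$ and*

$$
\sum_{k\in\Gamma}p_k\psi(g_k)+p^*\psi(g^*)=\mathbb E\,\psi(U+s) \tag{4}
$$

*for every polynomial $\psi$ of degree at most $2K$ in each variable.*

Taking $\psi=1$ shows that the weights form a probability distribution. Perturbing the grid lets a single coordinate encode all the others. The extra atom $g^*$ lets us place mass wherever Assumption 5 requires it.

**Theorem 1** (No Fixed Subnetwork Suffices). *Let Assumption 6 hold. Fix $K\ge2$ and $b\in\mathbb R^d$ with $b\pm v\ne0$. There are two admissible, $K$-equivalent structures with coefficients*

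$$
\beta_+=\frac{b+v}{\|b+v\|},\qquad \beta_-=\frac{b-v}{\|b-v\|}.
$$

*Under Assumption 6(b), they can be chosen so that:*

*(i) $A_i$ has finite support in $[0,1]$, and the ratios $\mathbb P(A_i=a\mid X_i=x)/\mathbb P(A_i=a)$ are uniformly as close to one as desired;*

*(ii) on the range of the index and for $a,\tilde a\in[0,1]$, $\phi$ is a linear function of the index plus a strictly increasing polynomial in $(a,\tilde a)$.*

With absolute differences, any coefficient vector can thus be confused with the vector that has its first sign reversed. With squared differences, any two coefficient vectors can be confused, including $\beta$ and $-\beta$. In both examples a large dense network identifies the coefficient, by Theorem 1 of GLX. The two structures depend on $K$, and we do not claim that every structure has a $K$-equivalent rival.

*Remark 2* (Absolute Differences). Our construction under Assumption 6(a) makes $P_{A|X=x}$ irregular in $x$, as GLX allow. For $w_h=|x_h-\tilde x_h|$, some irregularity is unavoidable. Suppose that $x\mapsto P_{A|X=x}$ is Lipschitz in total variation and that $\phi$ has a bounded, positive derivative in the index. Write $\mu(x,\tilde x):=\mathbb E[\phi_{12}\mid X_1=x,X_2=\tilde x]$. Then, for some $c(x)>0$,

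$$
\mu(x,x)+\mu(\tilde x,\tilde x)-2\mu(x,\tilde x)=-c(x)\,w(x,\tilde x)'\beta_0+o(\|\tilde x-x\|),
$$

because the integral of $\phi(0,\cdot,\cdot)$ against $(P_{A|X=x}-P_{A|X=\tilde x})^{\otimes2}$ is of second order. Dyads near an interior point then identify $\beta_0$. Parts (i) and (ii) of Theorem 1 show that, for squared differences, the failure occurs even with a smooth link and nearly independent $A_i$ and $X_i$.

### 3.2 Identification from a Sparse Network

Theorem 1 shows that we must use configurations of unbounded size. It does not say that they must be densely connected.

**Assumption 7** (Sparsity). *$n^\epsilon\nu_n\to\infty$ for every $\epsilon>0$.*

This is what we mean by $\nu_n\ge n^{-o(1)}$. It allows dense networks, constant average degree, and even $\nu_n=1/\log n$. Under it, the frequency of every fixed forest can be estimated.

**Lemma 3** (Forest Moments). *Let Assumption 2 hold. Let $H$ be a forest on $\{1,\dots,N\}$ with $N\le n$, and let $g$ be measurable with $|g|\le1$. Let $\hat T$ be the average of*

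$$
g(X_{i_1},\dots,X_{i_N})\prod_{rs\in H}\big(D_{i_ri_s}/\pi_n\big)
$$

*over all tuples of distinct agents. Then*

$$
\operatorname{Var}(\hat T)\le \frac{2(1+N)^N}{n\min\{1,\nu_n\}^N}.
$$

Under monotonicity, two agents with the same $X_i$ and the same expected degree link with almost every partner at the same rate. As a result, forests carry all the information in the model.

**Theorem 2** (No Loss of Identification). *Consider two structures satisfying Assumptions 1 and 2, and a common sequence $\pi_n$ satisfying Assumption 7. Either the structures are $K$-equivalent for every $K$, or the total variation distance between their distributions of the data tends to one.*

In the first case, even dense networks cannot tell the structures apart. The sharp identified set for $\beta_0$ is therefore the same as in a dense network, whether or not it is a singleton. Monotonicity matters here. Without it, a two-block model with bounded average degree can be contiguous to an Erdős–Rényi graph (Mossel, Neeman and Sly, 2015).

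### 3.3 Star Estimator and Consistency

We now estimate the criterion of GLX without estimating anyone's popularity. Define

$$
\rho_i(x):=\int\phi\big(w(X_i,x)'\beta_0,A_i,a\big)\,dP_{A|X=x}(a),\qquad
\Delta_{ij}(x):=w(X_i,x)-w(X_j,x),
$$

and $S_{ij}(b):=\{x\in\mathcal X:\Delta_{ij}(x)'b\le0\}$. With the positive part as its smoothing function, the GLX criterion is

$$
Q(b):=\mathbb E\big[J_{12}(b)J_{21}(b)\big],\qquad J_{ij}(b):=\int_{S_{ij}(b)}[\rho_i-\rho_j]_+\,dP_X .
$$

If $A_i\le A_j$, then $J_{ij}(\beta_0)=0$ by Assumption 1. One of the two orderings always holds, so $Q(\beta_0)=0$. This is logical differencing.

For a set $C$, let

$$
u_{ij}(C,b):=\int_{C\cap S_{ij}(b)}(\rho_i-\rho_j)\,dP_X\in[-1,1].
$$

At bounded degree, a single $u_{ij}$ cannot be estimated consistently, but its moments across pairs can. Let $\hat\mu_{rs}(C,C',b)$ be the average, over distinct agents $(i,j,k_1,\dots,k_r,l_1,\dots,l_s)$, of

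$$
\prod_{t=1}^r(D_{ik_t}-D_{jk_t})\mathbf 1\{X_{k_t}\in C\cap S_{ij}(b)\}\ \prod_{t=1}^s(D_{jl_t}-D_{il_t})\mathbf 1\{X_{l_t}\in C'\cap S_{ji}(b)\}.
$$

This is a signed count of pairs of stars, and conditional independence gives

$$
\mathbb E\,\hat\mu_{rs}(C,C',b)=\pi_n^{r+s}\,\mathbb E\big[u_{12}(C,b)^r\,u_{21}(C',b)^s\big]. \tag{5}
$$

Fix the following in advance:

- nested partitions $\Pi_m$ of $\mathbb R^{d_x}$, with at most $m$ cells, that together generate the Borel sets;
- the sets $B_m$ formed by the first $m$ terms of a dense sequence in $\mathbb S^{d-1}$;
- polynomials $\gamma_m(t)=\sum_rc_{m,r}t^r$ with $|\gamma_m(t)-[t]_+|\le m^{-4}$ on $[-m,m]$.

Write $N_m:=2\deg\gamma_m+2$. Let $\bar D$ be the fraction of dyads that are linked, and set $\hat\pi:=2^{\lceil\log_2\bar D\rceil}$. Let $m$ be the largest positive integer with

$$
m^4\Big(1+\sum_r|c_{m,r}|m^r\Big)^2\Big[(1+N_m)\max\Big\{1,\frac m{n\hat\pi}\Big\}\Big]^{N_m}\le\sqrt n. \tag{6}
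$$

The *star estimator* is

$$
\hat\beta_n\in\arg\min_{b\in B_m}\hat Q_n(b),\qquad
\hat Q_n(b):=\sum_{C,C'\in\Pi_m}\sum_{r,s}c_{m,r}\,c_{m,s}\,\hat\pi^{-r-s}\,\hat\mu_{rs}(C,C',b).
$$

If $\bar D=0$ or no integer satisfies (6), define $\hat\beta_n$ arbitrarily. The estimator does not use $\pi_n$.

**Lemma 4** (Convergence of the Criterion). *Let Assumptions 2 and 7 hold, with $\bar\phi:=\mathbb E\phi_{12}>0$. Then $m\to\infty$ in probability, $\pi_n/\hat\pi\in[1/3,2/\bar\phi]$ with probability tending to one, and*

$$
\max_{b\in B_m}\big|\hat Q_n(b)-(\pi_n/\hat\pi)^2Q(b)\big|\overset p\longrightarrow0 .
$$

**Theorem 3** (Consistency). *Under Assumptions 1–5 and 7, $\hat\beta_n\overset p\longrightarrow\beta_0$.*

Rule (6) lets $m$ grow very slowly. It is chosen to make the proof short, and we make no claim about its finite-sample performance.

### 3.4 Necessity of the Sparsity Condition

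The next lemma passes from small subnetworks to the whole network. It is an elementary form of information percolation (Polyanskiy and Wu, 2020).

**Lemma 5** (From Subnetworks to Networks). *Take two $K$-equivalent structures, with link functions $\phi^+$ and $\phi^-$. Let $\phi^0:\mathcal X^2\to[0,1]$ be symmetric and measurable, and let $\epsilon\in(0,1]$. Replace $\phi_{ij}$ in (3) by $(1-\epsilon)\phi^0(X_i,X_j)+\epsilon\phi^\pm_{ij}$. Under Assumption 2, the total variation distance between the two resulting distributions of the data is at most $n(e\nu_n\epsilon)^K$.*

**Theorem 4** (Sharp Threshold). *Let Assumptions 4 and 6 hold. An estimator of $\beta_0$ that is consistent at every admissible structure exists if and only if Assumption 7 holds. This is true whether or not $\pi_n$ is known.*

*Remark 3* (Largest Degree). At an admissible structure, Assumption 7 holds exactly when the largest degree diverges in probability. If it holds, Lemma 3 shows that the normalized count of stars with $r$ leaves has a positive limit for every $r$. If it fails, the proof of Theorem 4 shows that all components have bounded size, with probability tending to one along a subsequence.

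Finally, we consider rates over a well-behaved class. Put $\bar w:=1+\sup\|w\|$ and $c_0:=1/(8\bar w)$. Let $\Theta_0$ consist of the admissible structures with $A_i\in[0,1]$, with $1/2\le dP_{A|X=x}/dP_A\le2$, and with

$$
\phi(\delta,a,\tilde a)=\tfrac12+c_1\delta+h(a,\tilde a)\qquad\text{for }|\delta|\le\bar w,\quad a,\tilde a\in[0,1].
$$

Here $c_1\in[c_0/2,2c_0]$, and $h$ and its partial derivatives up to order two are bounded by $1/8$ in absolute value.

**Theorem 5** (No Polynomial Rate). *Let $d\ge2$, let Assumption 6(b) hold, and suppose that $n^{-\epsilon}\nu_n\to0$ for every $\epsilon>0$. Then, for every $\alpha>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\tilde\beta_n}\ \sup_{\Theta_0}\ \mathbb P\big(\|\tilde\beta_n-\beta_0\|\ge n^{-\alpha}\big)\ge\tfrac12,
$$

*where the infimum is over all estimators.*

## 4 Conclusion

Logical differencing needs configurations of unbounded size, but it does not need a dense network. For the usual homophily covariates on a bounded support, subnetworks of any fixed size can fail to reveal the sign of a coefficient. One large network reveals the whole coefficient vector as soon as its largest degree diverges.

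Two questions remain open. We have not determined the optimal rate at bounded average degree. We have also modeled sparsity by a common meeting probability, and our consistency result does not cover sequences in which the shape of $\phi$ or the distribution of $A_i$ changes with $n$.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Set $\chi^\sigma_0=\chi^\sigma_{L+1}=0$. Since $L\equiv2\pmod4$, we have $\chi^\sigma_{L-1}=-\sigma$ and $\chi^\sigma_L=1$. Thus $\chi^\sigma_{l-1}+\chi^\sigma_{l+1}$ equals $1$ for $l=1$, equals $-\sigma$ for $l=L$, and vanishes in between. It follows that

$$
q(\chi^\sigma y,z)=\langle y,\,z_1-\sigma z_L\rangle,\qquad q(\chi^\sigma y,\chi^\sigma\tilde y)=-2\sigma\langle y,\tilde y\rangle .
$$

Put $\xi_{i0}:=y_i$ and $\xi_{i,L+1}:=-\sigma y_i$. The factor for dyad $ij$ is then

$$
c_{ij}+\sum_{l=0}^LT^{(l)}_{ij},\qquad T^{(l)}_{ij}:=\langle\xi_{il},\xi_{j,l+1}\rangle+\langle\xi_{i,l+1},\xi_{jl}\rangle .
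$$

Expand the product over $H$ and fix one term. Since $|H|\le L$, some index $l^*\in\{0,\dots,L\}$ is used by none of its factors. Negate $\xi_{il}$ for all $i$ and all $l\in\{l^*+1,\dots,L+1\}$. Every $T^{(l)}_{ij}$ with $l\ne l^*$ is unchanged, and hence so is the term. The operation preserves the joint distribution of $(\xi_{il})_{1\le l\le L}$ and replaces $\sigma$ by $-\sigma$. Each term therefore has the same expectation under both signs. ∎

### A.2 Proof of Lemma 2

Imposing (4) on monomials gives a square linear system for $(p_k)$, of order $(2K+1)^N$. At $g_k=k$, its matrix is a Kronecker power of a Vandermonde matrix with distinct nodes, so it is invertible. If also $s=0$ and $p^*=0$, the solution is $p_k=1/|\Gamma|$.

By continuity, there is $\eta\in(0,1/2)$ such that, on the stated range of $(g_k)$ and $s$, the inverse matrix exists and is bounded, and the solution for $p^*=0$ satisfies $\big||\Gamma|p_k-1\big|\le\kappa/2$. Allowing $p^*>0$ changes the solution by at most $p^*$ times a constant that depends on $g^*$ but not on $(g_k)$ or $s$. A small enough $\bar p(g^*)$ completes the proof. ∎

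### A.3 Proof of Theorem 1

By inclusion–exclusion, the conditional distribution of the links among $K$ agents is determined by the quantities

$$
\mathbb E\Big[\prod_{ij\in H}D_{ij}\,\Big|\,X_1,\dots,X_K\Big]=\pi_n^{|H|}\,\mathbb E\Big[\prod_{ij\in H}\phi_{ij}\,\Big|\,X_1,\dots,X_K\Big]. \tag{7}
$$

We construct admissible structures, indexed by $\sigma=\pm1$, for which (7) does not depend on $\sigma$. We begin with the simpler case.

**Case 1: Assumption 6(b).** After rescaling $\Lambda$, assume $\|f\|_\infty\le1$. Take $\eta$ from Lemma 2 with $N=1+\ell L$ and any $\kappa$. Let

$$
V=\mathbb R^\ell,\qquad\langle y,\tilde y\rangle=\frac{y'\Lambda\tilde y}{2\eta^2},\qquad y(x)=\eta f(x),
$$

so that $2\langle y(x),y(\tilde x)\rangle=w(x,\tilde x)'v$.

Write $k=(k_0,z)\in\Gamma$ with $z\in V^L$. Choose distinct numbers $s_z\in[0,\eta]$ and put $g_k=(k_0+s_z,z)$. The numbers

$$
a_k:=\frac{K+k_0+s_z}{2K+1}\in[0,1]
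$$

are distinct. Hence there is a polynomial map $\zeta:\mathbb R\to V^L$ with $\zeta(a_k)=z$ for all $k$. Define

$$
h(a,\tilde a):=q(\zeta(a),\zeta(\tilde a))+C(a+\tilde a),
$$

with $C$ so large that both partial derivatives are positive on $[0,1]^2$.

Given $X_i=x$, let $A_i=a_k$ with the probability $p_k$ that Lemma 2 provides for $s=(0,\chi^\sigma y(x))$ and $p^*=0$. All these probabilities lie between $(1-\kappa)/|\Gamma|$ and $(1+\kappa)/|\Gamma|$. This gives Assumption 5 and, since $\kappa$ is arbitrary, part (i).

Let $F:\mathbb R\to(0,1)$ be continuous, strictly increasing, and equal to the identity on $[1/8,7/8]$. Extend $h$ to $\mathbb R^2$ by projecting its arguments onto $[0,1]$, and set

$$
\phi^\sigma(\delta,a,\tilde a):=F\big(\tfrac12+c\,\|b+\sigma v\|\,\delta+c\,h(a,\tilde a)\big).
$$

With coefficient $\beta_\sigma$, this structure is admissible. For small $c>0$, part (ii) holds and

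$$
\phi^\sigma_{ij}=\tfrac12+c\big[w(X_i,X_j)'(b+\sigma v)+h(A_i,A_j)\big]. \tag{8}
$$

Condition on $X_1,\dots,X_K$. Both $A_i$ and $\zeta(A_i)$ are affine functions of the point $g_k$ drawn for agent $i$. Thus $\prod_H\phi^\sigma_{ij}$ is a polynomial of degree at most $K-1$ in that point. By (4), we may replace these points, one agent at a time, by $(U_{i0},\,\xi_i+\chi^\sigma y(X_i))$, where the vectors $(U_{i0},\xi_i)$ are independent and uniform on $\Gamma$. Conditioning on the $U_{i0}$ and applying Lemma 1 shows that (7) does not depend on $\sigma$.

**Case 2: Assumption 6(a).** Take $\eta$ from Lemma 2 with $N=1+2L$ and $\kappa=1/2$. Write points of $\mathbb R^N$ as $g=(g_0,g',g'')$, with $g',g''\in\mathbb R^L$.

*Step 1: the trait space.* Let $V$ consist of the finite linear combinations of formal symbols $[u]$, $u\in[0,1]$. The norm of an element is the sum of the absolute values of its coefficients. Set

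$$
\langle[u],[\tilde u]\rangle:=\frac{\omega(u,\tilde u)}{2\eta^2},\qquad y(x):=\eta[x_1].
$$

Again $2\langle y(x),y(\tilde x)\rangle=w(x,\tilde x)'v$. Let $\mathcal Z:=\{z\in V^L:\max_l\|z_l\|\le2K\}$. This set is convex, and $|q|\le M$ on $\mathcal Z^2$ for some finite $M$. Give it the pseudometric

$$
\operatorname{dist}(z,\tilde z):=\sup_{\bar z\in\mathcal Z}|q(z-\tilde z,\bar z)|.
$$

For $z\in\mathcal Z$ and $u\in[0,1]$, define

$$
\Psi(z,u;g',g''):=\Big(g'_l[u]+\frac{g''_l}{2K}z_l\Big)_{l\le L}.
$$

For $k\in\Gamma$, the curve $u\mapsto\Psi(z,u;k',k'')$ lies in $\mathcal Z$. Since $\omega$ is Lipschitz, so is this curve, with a constant independent of $z$ and $k$. Also $\Psi(z,u;\mathbf 0,2K\mathbf 1)=z$.

*Step 2: a scalar code.* Put $R:=2K+4$. Assign pairwise disjoint, nondegenerate closed subintervals of $[0,\eta]$ to the grid pairs $(k',k'')$. Let $s_{k',k''}$ map $[0,1]$ affinely onto the assigned interval. For $m\ge1$ and $k\in\Gamma$, define

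$$
g_k(u):=\big(k_0+s_{k',k''}(u),\,k',\,k''\big),\qquad
a_{m,k}(u):=-m+\log_R\big(K+2+k_0+s_{k',k''}(u)\big).
$$

For fixed $m$, the ranges of the maps $a_{m,k}$ are disjoint closed intervals inside $(-m,-m+1)$. Changing $m$ only translates them.

Choose a sequence $(\bar a_m)$ that is dense in $(-\infty,0]$ and satisfies $\bar a_m\ge-m+1$. We define $\zeta:\mathbb R\to\mathcal Z$ recursively. Set $\zeta=0$ on $[0,\infty)$ and at the negative integers. Once $\zeta$ is defined on $[-m+1,\infty)$, the point $\bar z_m:=\zeta(\bar a_m)$ is available. Put

$$
\zeta(a_{m,k}(u)):=\Psi(\bar z_m,u;k',k''),
$$

and interpolate linearly across the remaining gaps in $[-m,-m+1]$.

The inverses of the maps $a_{m,k}$ are uniformly Lipschitz. The lengths of the gaps are bounded below, and $\mathcal Z$ has diameter at most $2M$. Hence $\zeta$ is Lipschitz on $\mathbb R$, say with constant $M'$.

*Step 3: the link function.* Let $G$ be bounded, continuous and strictly increasing on $\mathbb R$, and equal to the identity on the ranges of $w'(b\pm v)$. With $C:=\sup|G|+M+M'+1$, define

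$$
\phi^\sigma(\delta,a,\tilde a):=\frac{R^{\min\{a,0\}+\min\{\tilde a,0\}}}{2C}\Big[C+G\big(\|b+\sigma v\|\delta\big)+q(\zeta(a),\zeta(\tilde a))\Big].
$$

Call the bracket $B$. It lies in $[M'+1,2C]$ and is $M'$-Lipschitz in each of $a$ and $\tilde a$. For almost every $a<0$,

$$
\partial_a(R^aB)\ge R^a(B\log R-M')>0,
$$

and $\phi^\sigma$ is constant in $a$ on $[0,\infty)$. Thus $\phi^\sigma$ is symmetric, takes values in $(0,1]$, and satisfies Assumptions 1 and 3. We pair it with the coefficient $\beta_\sigma$.

*Step 4: the distribution of $A_i$.* Given $X_i=x$, write $u=x_1$ and draw $m$ with probability $2^{-m}$. Apply Lemma 2 to the points $g_k(u)$, with

$$
s=(0,\eta\chi^\sigma,\mathbf 0),\qquad g^*=\big(R^{m+\bar a_m}-K-2,\ \mathbf 0,\ 2K\mathbf 1\big),\qquad p^*=\bar p(g^*).
$$

Draw a point $g$ from the resulting distribution. Set $A_i=a_{m,k}(u)$ if $g=g_k(u)$, and $A_i=\bar a_m$ if $g=g^*$. The weights are continuous in $u$, so this defines a conditional distribution. For every $x$, it is concentrated on $(-\infty,0]$ and has an atom at every $\bar a_m$. Its support is therefore $(-\infty,0]$, and Assumption 5 holds.

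*Step 5: equivalence.* For every point $g$ that can be drawn, including $g^*$,

$$
\big(R^{A_i},\,\zeta(A_i)\big)=\big(R^{-m}(K+2+g_0),\ \Psi(\bar z_m,u;g',g'')\big). \tag{9}
$$

Condition on the characteristics $X_i$ and the draws $m_i$, whose distribution does not depend on $\sigma$. By (9), $\prod_H\phi^\sigma_{ij}$ is a polynomial of degree at most $K-1$ in each coordinate of each agent's point. By (4), we may replace these points by $U_i+s$, with $U_i$ independent and uniform on $\Gamma$. The right side of (9) becomes

$$
\big(R^{-m_i}(K+2+U_{i0}),\ \xi_i+\chi^\sigma y(X_i)\big),\qquad
\xi_{il}:=U'_{il}[X_{i1}]+\frac{U''_{il}}{2K}\bar z_{m_i,l}.
$$

The $\xi_{il}$ are independent, symmetric, and independent of the $U_{i0}$, and their distribution does not depend on $\sigma$. Condition on the $U_{i0}$, which fixes the factors outside the brackets. Lemma 1, with $c_{ij}=C+w(X_i,X_j)'b$, shows that (7) does not depend on $\sigma$. ∎

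### A.4 Proof of Lemma 3

Let $T_I$ be the summand for tuple $I$. Then $\mathbb E|T_I|\le1$, and summands for disjoint tuples are independent.

Suppose that $I$ and $I'$ share exactly $s\ge1$ agents. The dyads used by both summands form a forest on those agents, so there are at most $s-1$ of them. Therefore $\mathbb E|T_IT_{I'}|\le\pi_n^{-(s-1)}$ and $|\operatorname{Cov}(T_I,T_{I'})|\le2\pi_n^{-(s-1)}$.

For fixed $I$, the fraction of tuples $I'$ sharing $s$ agents with it is at most $\binom Ns(N/n)^s$. Hence

$$
\operatorname{Var}(\hat T)\le\frac2n\sum_{s=1}^N\binom NsN^s\nu_n^{-(s-1)}\le\frac{2(1+N)^N}{n\min\{1,\nu_n\}^N}.\qquad∎
$$

### A.5 Proof of Theorem 2

For a given structure, let

$$
\bar\rho(x,a):=\mathbb E\,\phi\big(w(x,X_2)'\beta_0,a,A_2\big),\qquad \bar\rho_i:=\bar\rho(X_i,A_i),\qquad Y_i:=(X_i,\bar\rho_i).
$$

We first show that $\phi_{12}$ is a function of $(Y_1,Y_2)$. If $\bar\rho(x,a)=\bar\rho(x,a')$, then

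$$
\phi\big(w(x,X_2)'\beta_0,a,A_2\big)=\phi\big(w(x,X_2)'\beta_0,a',A_2\big)\quad\text{almost surely}, \tag{10}
$$

because the two sides are ordered and have the same mean.

Independently for $i=1,2$, draw $A_i'$ as a conditionally independent copy of $A_i$ given $Y_i$. Then $(X_i,A_i')$ is distributed as $(X_i,A_i)$, and $\bar\rho(X_i,A_i')=\bar\rho_i$ almost surely. By (10), symmetry and Fubini's theorem, replacing $A_1$ by $A_1'$ and then $A_2$ by $A_2'$ leaves $\phi_{12}$ unchanged almost surely. So $\phi_{12}$ equals a conditionally independent copy of itself given $(Y_1,Y_2)$. It follows that $\phi_{12}=\Phi(Y_1,Y_2)$ almost surely, for a measurable $\Phi$.

Now consider, for Borel sets $C,C'$ and integers $r,s\ge0$, the moments

$$
\mathbb E\big[\bar\rho_1^{\,r}\,\mathbf 1\{X_1\in C\}\big],\qquad
\mathbb E\big[\phi_{12}\,\bar\rho_1^{\,r}\bar\rho_2^{\,s}\,\mathbf 1\{X_1\in C,\,X_2\in C'\}\big]. \tag{11}
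$$

Since $\bar\rho_i\in[0,1]$, the first family determines the distribution $P_Y$ of $Y_i$. The second determines the measure $\Phi\,d(P_Y\otimes P_Y)$, and hence $\Phi$ almost everywhere. If the two structures agree on all the moments in (11), they are therefore $K$-equivalent for every $K$.

Otherwise, fix a moment on which they differ. It is the mean of a statistic $\hat T$ from Lemma 3, where $H$ is a star or two stars with adjacent centers. By Assumption 7, the variance of $\hat T$ tends to zero under both structures. Comparing $\hat T$ with the midpoint of its two means gives a test whose two error probabilities tend to zero. ∎

### A.6 Proof of Lemma 4

*Step 1: the normalization.* By Lemma 3, $\bar D/\pi_n\to\bar\phi$ in probability. On the event $2^{-1/2}<\bar D/(\pi_n\bar\phi)<2^{1/2}$, the variable $\hat\pi$ takes one of at most two nonrandom values $\pi_n'$. Each satisfies $\tau:=\pi_n/\pi_n'\in[1/3,2/\bar\phi]$. By a union bound, it suffices to prove the lemma with $\hat\pi$ replaced by any such sequence $\pi'_n$.

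Then $m$ is nonrandom. By Assumption 7, every fixed positive integer eventually satisfies (6), so $m\to\infty$. We may assume $m\ge\max\{3,2\tau\}$. In particular, $1/\nu_n\le m/(n\pi_n')$.

*Step 2: sampling error.* Expanding the products shows that $\pi_n^{-r-s}\hat\mu_{rs}$ is a signed sum of $2^{r+s}$ forest statistics, each on at most $N_m$ vertices. By Lemma 3, the standard deviation of $\hat Q_n(b)$ is at most

$$
m^2\Big(\sum_r|c_{m,r}|(2\tau)^r\Big)^2\bigg(\frac{2(1+N_m)^{N_m}}{n\min\{1,\nu_n\}^{N_m}}\bigg)^{1/2}.
$$

By (6), this is at most $m^{-2}$. Hence $\mathbb E\max_{b\in B_m}|\hat Q_n(b)-\mathbb E\hat Q_n(b)|\le1/m$.

*Step 3: polynomial approximation.* By (5),

$$
\mathbb E\hat Q_n(b)=\sum_{C,C'\in\Pi_m}\mathbb E\big[\gamma_m(\tau u_{12}(C,b))\,\gamma_m(\tau u_{21}(C',b))\big].
$$

Define $J^m_{ij}(b):=\sum_{C\in\Pi_m}[u_{ij}(C,b)]_+$. The display differs from $\tau^2\,\mathbb E[J^m_{12}(b)J^m_{21}(b)]$ by at most $m^2(2\tau m^{-4}+m^{-8})$, which tends to zero.

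*Step 4: partition error.* Let $f=\rho_i-\rho_j$, with positive and negative parts $f_+$ and $f_-$. Integrals below are with respect to $P_X$. For any Borel set $E$,

$$
\int_Ef_+-\Big[\int_Ef\Big]_+=\min\Big\{\int_Ef_+,\int_Ef_-\Big\},
$$

and the right side increases with $E$. Therefore, for every $b$,

$$
0\le J_{ij}(b)-J^m_{ij}(b)\le\frac12\Big(\int|f|-\sum_{C\in\Pi_m}\Big|\int_Cf\Big|\Big)\le\frac12\int|f-f_m|,
$$

where $f_m$ averages $f$ over the cells of $\Pi_m$. The last bound does not involve $b$, and it tends to zero by martingale convergence. Since $0\le J^m_{ij}\le J_{ij}\le1$, dominated convergence gives $\mathbb E[J^m_{12}(b)J^m_{21}(b)]\to Q(b)$ uniformly in $b$. Combining Steps 2–4 proves the lemma. ∎

### A.7 Proof of Theorem 3

Assumption 3 implies $\phi>0$, so Lemma 4 applies.

The sets $S_{ij}(b)$ are defined by weak inequalities, so $Q$ is upper semicontinuous by Fatou's lemma. Since $Q\ge0$ and $Q(\beta_0)=0$, we have $\min_{B_m}Q\to0$ as $m\to\infty$.

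Let $Q^\circ\le Q$ be the same criterion with strict inequalities. It is lower semicontinuous. We show that $Q^\circ(b)>0$ for $b\ne\beta_0$, following the proof of Lemma 2 in GLX.

The open cone $\{z:z'\beta_0>0>z'b\}$ contains $\beta_0-b$. By Assumption 4, the vector $w(\overline x,X_i)-w(\underline x,X_i)$ falls in this cone with positive probability, and likewise in its negative. By continuity of $w$, the event

$$
\Delta_{12}(X_3)'\beta_0>0>\Delta_{12}(X_3)'b,\qquad
\Delta_{21}(X_4)'\beta_0>0>\Delta_{21}(X_4)'b
$$

has positive probability.

Fix characteristics in this event and a point $\bar a$ in the common support. If $A_1=A_2=\bar a$, strict monotonicity gives $\rho_1(X_3)>\rho_2(X_3)$ and $\rho_2(X_4)>\rho_1(X_4)$. By continuity of $\phi$ and dominated convergence, both inequalities persist for $(A_1,A_2)$ in a neighborhood of $(\bar a,\bar a)$. That neighborhood has positive conditional probability by Assumptions 2 and 5. Hence $Q^\circ(b)>0$.

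By compactness and lower semicontinuity, $Q^\circ$ is bounded away from zero on $\{b\in\mathbb S^{d-1}:\|b-\beta_0\|\ge\epsilon\}$ for each $\epsilon>0$. The same is then true of $Q$. Lemma 4 gives $Q(\hat\beta_n)\le\min_{B_m}Q+o_p(1)=o_p(1)$, and the result follows. ∎

### A.8 Proof of Lemma 5

Mark each dyad with probability $\pi_n\epsilon$, independently of everything else. Link a marked dyad with probability $\phi^\pm_{ij}$. Link an unmarked dyad, if there are any, with probability

$$
\frac{\pi_n(1-\epsilon)\,\phi^0(X_i,X_j)}{1-\pi_n\epsilon}\le1 .
$$

This generates the required distributions.

Condition on the characteristics and the marks, which have the same distribution under both structures. The links on unmarked dyads have a common distribution and are independent of the rest. The links on marked dyads are independent across connected components of the marked graph. If every component has at most $K$ agents, the two conditional distributions coincide by $K$-equivalence.

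The total variation distance is therefore at most the probability that the marked graph contains a tree on $K+1$ vertices. By Cayley's formula, this is at most

$$
\binom n{K+1}(K+1)^{K-1}(\pi_n\epsilon)^K\le n(e\nu_n\epsilon)^K.\qquad∎
$$

### A.9 Proof of Theorem 4

Sufficiency is Theorem 3, whose estimator does not use $\pi_n$.

If Assumption 7 fails, then $\nu_n\le n^{-c}$ along a subsequence, for some $c>0$. Choose $K\ge2$ with $K>1/c$. Take the two structures of Theorem 1 with $b=0$, so that $\beta_-=-\beta_+$. By Lemma 5 with $\epsilon=1$, their total variation distance is at most $e^Kn^{1-cK}$ along the subsequence, and this tends to zero. No estimator, even one that uses $\pi_n$, is consistent at both structures. ∎

### A.10 Proof of Theorem 5

Choose a unit vector $b\perp v$ and an integer $K\ge2$ with $K>2/\alpha$. Take the two structures in (8), constructed with $\kappa=1/3$. Apply Lemma 5 with $\epsilon=n^{-\alpha/2}$ and $\phi^0=\frac12+c_0w'b$. The mixed link probabilities, before scaling by $\pi_n$, are

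$$
\tfrac12+w(X_i,X_j)'b_{n,\sigma}+\epsilon c\,h(A_i,A_j),\qquad
b_{n,\sigma}:=\big((1-\epsilon)c_0+\epsilon c\big)b+\sigma\epsilon c\,v .
$$

Here $c$ and the polynomial $h$ do not depend on $n$, and $\|b_{n,\sigma}\|\to c_0$. The choice $\kappa=1/3$ puts the density ratios in $[1/2,2]$. Extend the link functions to $\mathbb R^3$ as in Case 1 of Section A.3. For large $n$, both mixed structures then belong to $\Theta_0$.

Their coefficients $b_{n,\sigma}/\|b_{n,\sigma}\|$ are at distance $(2c\|v\|/c_0+o(1))\,n^{-\alpha/2}$, which eventually exceeds $2n^{-\alpha}$. Their total variation distance is at most $n(e\nu_nn^{-\alpha/2})^K$, which tends to zero. No estimate lies within $n^{-\alpha}$ of both coefficients, so the two error probabilities sum to at least $1-o(1)$. ∎
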